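# Nearly Optimal Module Assignment to Any Number of Processors for Programs That Exclude a Minor

Claude

*Autonomous unpublished manuscript*

Abstract—**The modules of a program are to be placed on *n* processors so that running cost plus communication cost is least. We give a polynomial-time approximation scheme for programs whose graph of intermodule references excludes a fixed minor. The number of processors is part of the input, and the running costs and reference weights are arbitrary nonnegative numbers. If the costs of the links between processors lie within a factor ρ of one another, an assignment within 1 + ε of the optimum is found deterministically in time $N^{O(\rho/\varepsilon)}$, where *N* is the input length. If the link costs form an ultrametric, with any ratio, the time is $N^{2^{O(1/\varepsilon)}}$. The constants depend on the excluded minor. Arbitrary metric link costs are not covered.**

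Index Terms—**Approximation schemes, cutsets, distributed computers, excluded minors, metric labeling, module assignment, Potts model.**

## I. Introduction

Stone [21] showed that one maximum flow yields an optimal assignment of program modules to two processors, and asked for an efficient method for *n* processors. His problem is now also known as uniform metric labeling, and as energy minimization for the Potts model.

For unrestricted programs the outlook is poor. With three processors there is no approximation scheme unless P = NP [7]. A factor of 2 is achieved by repeated two-processor flows [6] and by linear programming [13]. For unbounded *n* that factor is optimal under the Unique Games Conjecture [16].

One is therefore led to use the structure of the program. The problem can be solved exactly on trees [5] and on graphs of bounded treewidth [10], but it is NP-hard on grids [6]. Some restriction on communication costs is also needed, since with arbitrary cost tables even planar programs admit no constant-factor approximation unless P = NP [10].

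The closest earlier work is the following.

- Bateni, Hajiaghayi, Klein, and Mathieu [4] give an approximation scheme for planar multiway cut. This is the case in which each processor has one fixed module and there are no running costs. Stone's reduction of running costs to a multiway cut joins every module to every processor, so it preserves no excluded minor when *n* is unbounded.
- Abrahamsen *et al.* [1] treat a geometric version in the plane with many fixed objects per label, and obtain a ratio that tends to 2.
- Le [15] obtains approximation schemes on planar and minor-free graphs from embeddings of treewidth $O(\log N/\varepsilon)$. Distance embeddings can be turned into capacity embeddings in the manner of Räcke [19]. Dynamic programming at that width, however, takes $n^{\Theta(\log N/\varepsilon)}$ steps, which is polynomial only for fixed *n*.

In this paper we prove that Stone's problem has a polynomial-time approximation scheme on every class of graphs that excludes a minor, with *n* unbounded. Thus, unless P = NP, the only minor-closed class without such a scheme is the class of all graphs.

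The proof divides the program recursively, discarding references of small total weight. Every piece, together with the optimal assignment on its boundary, can be written down in $O(\log N/\varepsilon)$ bits. The algorithm tries all strings of that length. For a graph on a surface, we adapt the charging argument of Mitchell's guillotine subdivisions [18] to the level curves of a shortest-path search in the dual. Such layerings go back to Baker [3] and Klein [12].

The main difficulty is that a graph with an excluded minor is a tree of surfaces. A reference deep in the tree is represented on every surface above it, so a loss of ε on each surface is too much. We instead charge each reference in proportion to the number of bits needed to describe it. The bits that identify references telescope along the tree. The bits that identify processors are paid for by a second telescoping quantity, built from minimum multiway cuts.

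Section II gives the model and the algorithm, and Section III collects tools. Section IV divides a single surface, and Section V proves the main result. Section VI treats hierarchical networks. The last section lists open questions.

## II. The Model and the Algorithm

A program is a graph $G=(V,E)$ whose vertices are modules and whose edges have weights $c(e)>0$. There is a set $P$ of $n$ processors. Module $v$ costs $T(v,p)\in[0,\infty]$ to run on processor $p$. Link costs $d(p,q)$ are symmetric, with $d(p,p)=0$. For an assignment $x:V\to P$ we put

$$\mathrm{comm}(x)=\sum_{uv\in E}c(uv)\,d(x_u,x_v),\qquad \mathrm{cost}(x)=\sum_{v\in V}T(v,x_v)+\mathrm{comm}(x).$$

Until Section VI we assume $1\le d(p,q)\le\rho$ for $p\ne q$. Stone's model is the case $\rho=1$.

We write $\mathrm{cut}(x,A)$ for the weight of the edges in $A$ whose ends $x$ separates, and $\mathrm{cut}(x)$ for $\mathrm{cut}(x,E)$. Note that $\mathrm{cut}(x)\le\mathrm{comm}(x)$. Finite data are rational, and $N$ is the input length. The graph $G$ excludes a fixed minor $H$, and constants in $O(\cdot)$ depend only on $H$.

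Attach to each module a loop that carries its running cost, and call the edges and loops *items*. The set of ends of a set $A$ of items is $V(A)$.

*Definition:* A *state* is a triple $(A,Y,y)$, where $A$ is a set of items, $Y\subseteq V(A)$, and $y:Y\to P$. A *split* of this state is a pair of states $(A_i,Y_i,y_i)$, $i=1,2$, both different from it, such that:

1) $A_1$ and $A_2$ are disjoint subsets of $A$, and the remaining items of $A$, called *discarded*, include no loop;
2) $y,y_1,y_2$ agree wherever their domains overlap;
3) $Y\cap V(A_i)\subseteq Y_i$ and $V(A_1)\cap V(A_2)\subseteq Y_1\cap Y_2$.

A *plan* for $x$ is a tree of splits in which every state agrees with $x$. Its root has all the items and $Y=\emptyset$, and each leaf has at most one item.

*Lemma 1:* Given a list of states, we can find an assignment $z$ with the following property, in time polynomial in $N$ and the length of the list. If $x$ has a plan that uses only listed states and discards total weight $\delta$, then $\mathrm{cost}(z)\le\mathrm{cost}(x)+\rho\delta$.

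*Proof:* For a state with at most one item, let its value be the least cost of $A$ consistent with $y$. For any other state, take the minimum over its listed splits of the two values plus $\rho$ times the discarded weight. The recursion is acyclic, since a split either shrinks $A$ or enlarges $Y$.

By induction, each finite value comes with an assignment of $V(A)$ that extends $y$ and costs at most that value on $A$. Indeed, conditions 2) and 3) allow the two assignments to be merged, and a discarded edge costs at most $\rho c(e)$. A second induction, along the plan, bounds the value of the root by $\mathrm{cost}(x)+\rho\delta$. ∎

From now on $x$ is fixed. We write $(A,Y)$ for the state that records $x$ on $Y\cap V(A)$.

It is convenient to split a state into many parts at once. A *division* of $(A,Y)$ is a sequence of states $(A_i,Y_i)$, $1\le i\le q$. The $A_i$ are disjoint subsets of $A$ that together contain its loops, and we require:

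(D) A vertex of $V(A_i)$ that lies in $Y$, or in another $V(A_j)$, lies in $Y_i$.

A division can be carried out by splits through the intermediate states $(A_i\cup\dots\cup A_q,\;Y\cup Y_1\cup\dots\cup Y_q)$, with each $Y_j$ restricted to $V(A_j)$ and repetitions skipped. If one string describes the whole division, then $O(\log N)$ further bits describe any of these states.

## III. Minimum Cutsets, Separators, and Excluded Minors

In a weighted graph let $\lambda(u,v)$ be the weight of a minimum cutset between $u$ and $v$. Let $f(M)$ be the weight of the edges leaving a vertex set $M$. For disjoint sets $U$ and $Z$, let $M(U,Z)$ be the smallest minimizer of $f$ among the sets that contain $U$ and avoid $Z$. It is unique, and one maximum flow finds it. The next lemma is the familiar uncrossing argument of [21] and [7].

*Lemma 2:*

1) $f(M(U,Z))\le\sum_{u\in U,\,z\in Z}\lambda(u,z)$.
2) If $U'\subseteq U$ and $Z'\supseteq Z$, then $M(U',Z')\subseteq M(U,Z)$.
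3) If $U\subseteq Z'$ and $U'\subseteq Z$, then $M(U,Z)$ and $M(U',Z')$ are disjoint.

*Proof:* For 1), delete a minimum cutset for each pair and take the vertices reachable from $U$.

Write $M$ and $M'$ for the two sets in 2) or 3). In 2), the set $M\cup M'$ is feasible for $(U,Z)$, and $M\cap M'$ is feasible for $(U',Z')$. Since $f(M\cup M')+f(M\cap M')\le f(M)+f(M')$, the set $M\cap M'$ is a minimizer, so it equals $M'$.

In 3), argue in the same way from $f(M\setminus M')+f(M'\setminus M)\le f(M)+f(M')$. ∎

A graph $K=K_0\cup K_1\cup\dots\cup K_p$, with $p\le a$, is *$a$-nearly embedded* if the following hold.

- $K_0$ is drawn without crossings on a connected closed surface $\Sigma$ of Euler genus at most $a$.
- The graphs $K_1,\dots,K_p$ are vertex-disjoint and correspond to disjoint closed discs in $\Sigma$.
- The disc of $K_i$ meets the drawing exactly in the vertices $v_1,\dots,v_q$ common to $K_0$ and $K_i$. These lie in this order on its boundary.
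- $K_i$ has a path decomposition $X_1,\dots,X_q$ with $v_j\in X_j$ and $|X_j|\le a$.

The *torso* of a bag in a tree decomposition is the graph induced on the bag, with its intersection with each neighboring bag made into a clique.

*Structure Theorem* (Robertson and Seymour [20]; algorithms in [8], [11]): For each $H$ there is an $a$ such that every graph without an $H$ minor has a tree decomposition with two properties. Adjacent bags share at most $a$ vertices, and each torso is $a$-nearly embedded after the removal of at most $a$ *apex* vertices. For fixed $H$, the decomposition and the embeddings can be found in polynomial time.

In a rooted forest, a *root path* is the path from a node to its root. The next lemma combines the arguments of Eppstein [9] and of Marx and Pilipczuk [17].

*Lemma 3:* Let a connected graph of Euler genus at most $a$ have a spanning forest with $r$ roots, some of them marked. There are $O(\sqrt r)$ root paths whose removal leaves no component with more than half of the marked roots.

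*Proof:* We may assume that the graph has an edge and no loops. Embed it so that all faces are discs. Put a new node in each face, join it to every corner, and make it a leaf of the forest. All faces are now triangles.

Let $D$ be the graph on the triangles in which two are joined across each edge outside the forest. It is connected, because a forest does not disconnect a surface. By Euler's formula it has at most $r+a-1$ independent cycles. Repeatedly deleting nodes of degree one and suppressing nodes of degree two therefore leaves $O(r)$ nodes. Since $D$ has bounded genus, it has treewidth $O(\sqrt r)$ [2].

In a tree decomposition of $D$, replace each triangle by the root paths of its three corners. The triangles that contribute a node $v$ are those with a corner in the subtree of $v$. They are connected in $D$, since a walk around that subtree crosses a forest edge at most once. The result is thus a tree decomposition of the triangulation. Some bag of it is a balanced separator for the marked roots. Dropping the new nodes from that bag gives the required paths. ∎

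## IV. Dividing a Graph on a Surface

Let $K$ be an $a$-nearly embedded graph on some of the modules, with edge capacities $\kappa(e)\ge0$. Let $F$ be the set of edges of positive capacity whose ends $x$ separates. Suppose each $e\in F$ has a *record*: a self-delimiting string of $b(e)$ bits from which $e$ and the processors of its ends can be read in polynomial time. Section V chooses the records.

*Theorem 1:* For every $B\ge\log N$ there is a finite rooted tree of *regions* $R$, each with vertex sets $I_R\subseteq J_R$, that has the following properties.

1) The top region has $I_R=J_R=V(K)$. If $R'$ is a child of $R$, then $I_{R'}\subseteq I_R$ and $J_{R'}\subseteq J_R$. Distinct children $R',R''$ satisfy $I_{R'}\cap J_{R''}=\emptyset$.
2) Given the embedded graph $K$ and $\kappa$, a string of $O(B)$ bits for each $R$ determines the following in polynomial time: the sets $I,J$ of $R$ and of all its children $R'$, and the values of $x$ on $J_R\setminus\bigcup I_{R'}$.
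3) Call an edge *severed* if, for some $R$, it joins $I_R$ to a vertex outside $J_R$. The severed edges have total capacity
$$O\Big(\frac1B\sum_{e\in F}\kappa(e)\,b(e)\Big).$$

The proof occupies the rest of this section.

### A. Contours

Add one empty disc away from the drawing, so that there is at least one disc. The *faces* are the components of $\Sigma$ minus the drawing and the discs. A face that borders a disc along an arc is a *source*.

Let $h(f)$ be the least total capacity of the edges crossed in going from a source to the face $f$. Fix a shortest-path forest on the faces, rooted at the sources, and call the edges of $K_0$ that it crosses *tree edges*. Give each edge a lower and an upper side according to $h$. For a tree edge, the child face is on the upper side.

The intervals between consecutive values of $h$ are *levels*, and their lengths are *widths*. An edge $e$ spans the levels between the heights of its two sides. These have total width at most $\kappa(e)$, with equality for a tree edge.

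We draw an auxiliary graph $\Lambda$ on $\Sigma$ as follows.

1) Surround each vertex of $K_0$ by a small circle and erase the inside. Replace each edge by parallel *strands*, one for each level it spans, ordered from its lower side to its upper side. A strand has a *middle node* and an *end node* on each of the two circles.

2) On each circle put a *corner node* in every gap between consecutive edges or discs, or one corner node if there are no edges or discs. For a boundary vertex $v_j$ of a disc, also put a *rim node* $z_j$ on the part of its circle inside the disc. Join consecutive nodes of each circle.

3) In going around a circle, the height rises or falls by one level at each end node, and returns to its initial value. Starting at a lowest point, match the rises with the falls as parentheses are matched. Join matched end nodes by disjoint chords inside the circle.

4) Put a *face node* in each face and join it to the corner nodes of that face. For each edge $e$ draw a path, its *rung*, from the lower face node through the middle nodes of $e$ in order. If $e$ is a tree edge, continue the rung to the upper face node. Otherwise, join the two corner nodes on the upper side of $e$ by an edge running alongside $e$.

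5) In each disc join $z_j$ to $z_{j+1}$ for $j<q$, and join all rim nodes to a *center*. Join the node of each source to a rim node at an end of an arc that it borders, or to the center if that disc has no rim nodes.

This drawing has no crossings, has polynomial size, and does not depend on $x$. The strands and chords form disjoint cycles, which we call *contours*. Each contour belongs to one level and has the width of that level.

For a vertex $v$ of $K$, let $\Lambda(v)$ consist of the nodes on its circle, if it has one, and the rim nodes $z_j$ with $v\in X_j$. Each $\Lambda(v)$ is connected, and each node belongs to at most $a$ of these sets. Middle nodes and face nodes belong to none. The construction also gives:

(A) If $uv$ is an edge of $K$ and not a tree edge, then $\Lambda(u)$ and $\Lambda(v)$ meet or are adjacent. If it is a tree edge, each of its middle nodes is adjacent to both sets.

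Every node except a center has a *default parent*.

| Node | Default parent |
|---|---|
| corner node | its face node |
| end node | the middle node of its strand |
| middle node | the next node down its rung |
| face node, not a source | the next node down the rung to its parent face |
| face node of a source | the rim node or center joined to it in step 5) |
| rim node | the center of its disc |

These pointers form a forest. Along any path that follows them, the levels of the middle nodes strictly decrease.

Give each middle node of an edge $e\in F$ the *length* $b(e)$, and give all other nodes length zero. A contour, or an arc of one, is *short* if its total length is at most $B$. Writing $b(\gamma)$ for the length of a contour $\gamma$, we have

$$\sum_\gamma \mathrm{width}(\gamma)\,b(\gamma)\le\sum_{e\in F}\kappa(e)\,b(e).\tag{1}$$

### B. Guards and Regions

A *guard* is one of three things:

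- a single node;
- a path of middle nodes and face nodes that follows default parents;
- a short arc or a short contour.

A guard can be described in $O(B)$ bits, together with $x_v$ for every $v$ whose set $\Lambda(v)$ it meets. For an arc we give its ends, its direction, the processor of one vertex on it, and the records of the edges of $F$ whose middle nodes it contains. A contour is described likewise, and the other cases are immediate.

Choose a maximal family $\mathcal C$ of short contours whose union does not disconnect $\Sigma$. It has at most $a$ members. These contours and the centers are the *permanent* guards.

The top region is the whole node set of $\Lambda$. Its children are the components left when the permanent guards are removed.

Every other region $R$ will be a connected set of nodes that avoids the permanent guards. It comes with at most $\tau$ *ordinary* guards, where $\tau$ is a constant fixed below. The ordinary guards are adjacent to $R$, and are disjoint from $R$, from one another, and from the permanent guards. Every neighbor of $R$ lies in an ordinary or permanent guard. We now construct the children of such a region.

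A contour is *free* if it is short and contained in $R$. Consider a node $w\in R$ on a contour that is not free. We call $w$ *near* if the contour leaves $R$ and, in some direction, the arc from $w$ to the last node before it leaves is short. Otherwise $w$ is *far*.

On each maximal arc in $R$ of a contour that leaves $R$, the nodes of the longest short initial segment point toward the start of the arc. The other near nodes point toward its end. All remaining nodes of $R$ point to their default parents.

A near node points to a near node or out of $R$, so following pointers always leads out of $R$. The part in $R$ of any pointer path splits into at most three guards, in this order:

1) a corner node or end node;
2) a path of middle nodes and face nodes;
3) a rim node or a short arc.

Take $R$ together with its adjacent guards, and contract each guard to a root. The pointers give a spanning forest of this minor of $\Lambda$. Mark the ordinary guards and apply Lemma 3. We obtain at most $k=O(\sqrt\tau)$ pointer paths. If $X_0$ is their union within $R$, then each component of $R-X_0$ is adjacent to at most $\tau/2+k$ ordinary guards.

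We cannot afford to let these paths cross free contours, so we trim them. By the maximality of $\mathcal C$, a free contour $\gamma$ separates $\Sigma-\bigcup\mathcal C$ into two sides. Each ordinary guard lies on one side. Designate as the *minor side* one that contains at most half of them.

Take one of the paths, restricted to $R$. Let $w_1,\dots,w_j$ be its middle nodes on free contours $\gamma_1,\dots,\gamma_j$, in order. Levels decrease along the path, and a rung crosses the contours that it meets. Hence the part before $w_i$ lies in $\gamma_i$ together with one side, and the part after $w_i$ lies in the other side.

Let $i$ be the largest index for which the part before $w_i$ lies in $\gamma_i$ together with its minor side, or $0$ if there is none. If $i<j$, the part after $w_{i+1}$ then lies in the minor side of $\gamma_{i+1}$. Keep the portion strictly between $w_i$ and $w_{i+1}$, running to the end of the path where either is undefined. Select whichever of $\gamma_i$ and $\gamma_{i+1}$ exist.

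Let $X$ consist of

- the kept portions of all the paths;
- the selected contours;
- the contour neighbors in $R$ of every near middle node that is kept;
- one arbitrary node of $R$.

The children of $R$ are the components of $R-X$. Since $X$ is not empty, the construction terminates.

The kept portions avoid all free contours. Their union is a subforest with at most $k$ leaves, so it splits into at most $k$ disjoint pointer paths. The third clause adds at most one node per path. Therefore $X$ splits into at most $3k+2k+k+1=6k+1$ guards.

Let $R'$ be a child of $R$. If $R'$ meets the minor side of a selected contour, then it lies in that side, and so do all old ordinary guards adjacent to it. Otherwise $R'$ avoids $X_0$. In both cases it is adjacent to at most $\tau/2+7k+1$ ordinary guards, old or new. As $k=O(\sqrt\tau)$, this is at most $\tau$ when $\tau$ is a sufficiently large constant.

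### C. The Three Properties

Let $R^+$ be $R$ together with its neighbors, and put

$$I_R=\{v:\Lambda(v)\subseteq R\},\qquad J_R=\{v:\Lambda(v)\cap R^+\ne\emptyset\}.$$

Property 1) holds because the children of $R$ are disjoint and mutually nonadjacent subsets of $R$.

For property 2), give the permanent guards, the ordinary guards of $R$, the guards that make up $X$, and one node of $R$. These determine $R$ and its children. If $v\in J_R$ lies in no $I_{R'}$, then the connected set $\Lambda(v)$ meets one of these guards, so $x_v$ is known. For the top region the permanent guards suffice.

For property 3), call a middle node *paid* if it is far in a region $R$ and is put in the set $X$ of that region. When any other middle node is removed, neither of its contour neighbors survives in a child region.

Let $uv$ be severed, with $u\in I_R$ and $v\notin J_R$. By (A), it is a tree edge, and each of its middle nodes is a neighbor of $R$. Each was thus removed at an ancestor of $R$, while its contour neighbor on the circle of $u$ survived. So each is paid, and their widths add up to $\kappa(uv)$. It remains to bound the total width of the paid nodes.

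Fix a contour $\gamma$. One region pays for at most $k$ nodes on $\gamma$, one for each path. Suppose $m$ regions pay for a node on $\gamma$, and choose one such node from each.

Of any two chosen nodes, one lies outside the region of the other, because regions are nested or disjoint and paid nodes are removed. The other is far, so both arcs between the two have length greater than $B$. If $m\ge2$, adding over cyclically consecutive pairs gives $mB\le2b(\gamma)$. If $m=1$, the definition of a far node gives $B<b(\gamma)$.

Thus $\gamma$ has at most $2k\,b(\gamma)/B$ paid nodes. Property 3) now follows from (1), and Theorem 1 is proved. ∎

## V. The Solution to the *n*-Processor Problem

*Theorem 2:* Let $G$ exclude a fixed minor, let $1\le d(p,q)\le\rho$ for $p\neq q$, and let $0<\varepsilon\le1$. In deterministic time $N^{O(\rho/\varepsilon)}$ we can find an assignment $z$ such that

$$\mathrm{cost}(z)\le\mathrm{cost}(x)+\varepsilon\,\mathrm{cut}(x)\quad\text{for every assignment }x.$$

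In particular, $z$ is within a factor $1+\varepsilon$ of the optimum.

To prove this we construct a plan for $x$ whose states have descriptions of $O(B)$ bits, and then bound the weight that it discards.

### A. The Plan

Compute the decomposition of the Structure Theorem and root it. For each item, attach a new leaf, whose bag is the set of ends of the item, below an original bag that contains them. For a tree node $t$ we use the following notation.

- $W_t$ is its bag.
- $S_t$ is the intersection of $W_t$ with the parent bag, and is empty at the root.
- $E_t$ is the set of items at or below $t$.

We may assume $a\ge2$, so that $|S_t|\le a$ always holds.

Rank the children $s$ of $t$ in order of decreasing $|E_s|$, and write $r(s)$ for the rank. If $E_s$ is not empty, then

$$r(s)\le |E_t|/|E_s|.\tag{2}$$

The child of rank one is *heavy*, and the others are *light*.

The plan passes through states $(A,S_t)$ with $A\subseteq E_t$, which we call *fragments at $t$*. The first fragment has all the items and is at the root. Empty fragments, and fragments at the new leaves, need no further division.

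Consider any other fragment $A$ at $t$, and put $A_s=A\cap E_s$ for each child $s$. Let $K$ be the torso at $t$ without its apex vertices. Let $Y_0$ consist of the apex vertices, $S_t$, and $S_s$ for the heavy child $s$. Thus $|Y_0|\le3a$.

For each light child $s$, define $\lambda_s$ and $M_s$ as in Section III, in the graph with items $A_s$ and vertices $V(A_s)\cup S_s$. Give each edge $uv$ of $K$ the capacity

$$\kappa(uv)=\sum_{s\text{ light}:\ u,v\in S_s}\lambda_s(u,v).$$

Call a processor *old* if $x$ uses it on $S_t\cap V(A)$, and *new* otherwise. There are at most $a$ old processors.

The record of an edge $uv\in F$ gives the least rank of a light child $s$ with $u,v\in S_s$, and the positions of $u$ and $v$ in $S_s$. It then gives $x_u$ and $x_v$, using $O(1)$ bits for an old processor and $O(\log N)$ bits for a new one. Light children have rank at least 2. Hence, for *every* light $s$ with $u,v\in S_s$,

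$$b(uv)=\begin{cases}O(\log r(s))&\text{if }x_u\text{ and }x_v\text{ are old},\\ O(\log N)&\text{otherwise}.\end{cases}\tag{3}$$

Apply Theorem 1. For a region $R$ other than the top, and a light child $s$, put

$$M_s(R)=M_s\big(S_s\cap I_R,\ (S_s\cap V(K))\setminus J_R\big).$$

For the top region, let $M_s(R)=V(A_s)\cup S_s$. By Lemma 2 and property 1), the sets $M_s(R')$ of the children $R'$ of $R$ are disjoint subsets of $M_s(R)$. Let $L_s(R)$ be the rest of $M_s(R)$. As $R$ ranges over all regions, the sets $L_s(R)$ partition $V(A_s)\cup S_s$.

Let $A(R)$ consist, for all light $s$, of the items of $A_s$ with all their ends in $M_s(R)$. The *state of $R$* is

$$\big(A(R),\ Y_0\cup(J_R\setminus I_R)\big).$$

We first divide the fragment into two parts: the fragment $A_s$ at the heavy child, and the state of the top region. Condition (D) holds by the choice of $Y_0$.

We then divide the state of each region $R$ into

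- the states of its children;
- for each light $s$, a fragment at $s$, formed by the items of $A_s$ with all their ends in $L_s(R)$.

No loop is discarded. To check (D), let $v$ be a vertex of one part that also belongs to another part or to $Y_0\cup(J_R\setminus I_R)$. Then $v\in W_t$, since any other vertex occurs below only one child $s$, and in only one of the sets $M_s(R')$ and $L_s(R)$.

If the part is a fragment at $s$, then $v\in W_t\cap V(E_s)\subseteq S_s$, as required.

If the part is the state of $R'$, then $v$ is an apex vertex or lies in $J_{R'}$. So (D) could fail only if $v\in I_{R'}\setminus Y_0$. In that case $v\in I_R$, and $v\in M_s(R')$ for every light $s$ whose items touch $v$. Then $v$ belongs to no other part and is not in $Y_0\cup(J_R\setminus I_R)$, contrary to its choice.

### B. Describing the States

A fragment at a heavy child is determined by the fragment above it. A fragment at a light child $s$ is determined by the fragment above it and the set $L_s(R)$.

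That set is specified by $O(1)$ bits. We give the arguments of $M_s$ for $R$, or say that $R$ is the top. We also give the arguments for the at most $a$ children $R'$ with $S_s\cap I_{R'}\ne\emptyset$. For the other children, $M_s(R')$ is empty.

By (2), a path from the root to a nonempty fragment contains $O(\log N)$ light nodes. Hence $O(\log N)$ bits specify both $t$ and $A$. From these bits, $A$, $K$ and $\kappa$ are recovered by polynomially many maximum flows.

Another $O(\log N)$ bits give $x$ on $Y_0$, and with it the list of old processors. Property 2) then describes any of our divisions in $O(B)$ more bits. In particular, it supplies the processors needed by the new fragments: each vertex of $S_s\cap L_s(R)$ is an apex vertex or lies in $J_R\setminus\bigcup I_{R'}$.

There is therefore one polynomial-time decoder, independent of $x$, that produces every state of the plan from a string of $O(B)$ bits.

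### C. The Discarded Weight

Let $\delta(A)$ be the weight discarded in passing from a fragment $A$ at $t$ to the fragments at the children of $t$.

Each discarded edge of $A_s$ leaves a set $M_s(R)=M_s(U,Z)$, for some region $R$ other than the top. Since $S_s$ is a clique of the torso, every pair in $U\times Z$ is a severed edge of $K$. There are at most $3^a$ possibilities for $(U,Z)$ at each $s$. By Lemma 2, therefore, $\delta(A)$ is at most $3^a$ times the capacity of the severed edges.

For a light child $s$, let $\nu_s$ be the largest $\lambda_s(u,v)$ over the pairs $u,v\in S_s$ with $x_u\ne x_v$ and $x_u$ new. Put $\nu_s=0$ if there is no such pair. Whenever $x_u\ne x_v$ we have $\lambda_s(u,v)\le\mathrm{cut}(x,A_s)$. Property 3) and (3) now give

$$\delta(A)=O\Big(\frac1B\sum_{s\text{ light}}\mathrm{cut}(x,A_s)\log r(s)+\frac{\log N}{B}\sum_{s\text{ light}}\nu_s\Big).\tag{4}$$

The first sum telescopes. An edge lies in at most one fragment at each tree node, and by (2) the product of the ranks on its path is at most the number of items. Over all fragments, the first sum thus adds up to $O(\mathrm{cut}(x)\log N)$.

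For the second sum we need the following lemma. It says that new processors occur only where $x$ cuts more weight than the boundary of the fragment forces it to cut. For $A'\subseteq E_s$, let

$$\mu_s(A')=\min\{\mathrm{cut}(y,A'):\ y\text{ agrees with }x\text{ on }S_s\}.$$

This quantity is used only in the analysis.

*Lemma 4:* For a fragment $A$ at $t$,

$$\sum_{s\text{ light}}\nu_s\le a\Big(\sum_s\mu_s(A_s)-\mu_t(A)\Big),$$

where the sum on the right is over all children of $t$.

*Proof:* The sets $A_s$ share vertices only in $W_t$, and $V(A_s)\cap W_t\subseteq S_s$. So there is one assignment $y$ that agrees with $x$ on $W_t$ and attains every $\mu_s(A_s)$.

Let $D$ be the set of edges of $A$ that $y$ cuts and that have an end on a new processor. Suppose $u,v\in S_s$, $x_u\ne x_v$, and $x_u$ is new. The edges of $A_s$ leaving $y^{-1}(x_u)$ separate $u$ from $v$, and they all lie in $D$. Hence $c(D)\ge\sum\nu_s$.

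Choose an old processor uniformly at random, and move to it every module that $y$ places on a new processor. If there is no old processor, move all modules to any one processor.

No uncut edge becomes cut, and each edge of $D$ becomes uncut with probability at least $1/a$. The modules of $S_t\cap V(A)$ do not move, and the rest of $S_t$ has no effect on $A$. Therefore $\mu_t(A)\le\sum_s\mu_s(A_s)-c(D)/a$. ∎

The fragments that $A$ produces at a child $s$ are vertex-disjoint, and together with the discarded edges of $A_s$ they make up $A_s$. Combining their optimal assignments gives

$$\sum_s\mu_s(A_s)\le\sum_{A'}\mu(A')+\delta(A).$$

Here $A'$ ranges over the fragments produced from $A$, and $\mu(A')$ is taken at the tree node of $A'$.

Insert this in Lemma 4 and add over all fragments that are divided. The values of $\mu$ at intermediate fragments cancel. At the leaves, $\mu(A')=\mathrm{cut}(x,A')$. If $\delta$ is the total discarded weight, then the $\nu_s$ add up to at most $a(\mathrm{cut}(x)+\delta)$. From (4), for some constant $C\ge 1$,

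$$\delta\le\frac{C\log N}{B}\,\big(\mathrm{cut}(x)+\delta\big).$$

Take $B=\lceil 2C\rho\varepsilon^{-1}\log N\rceil$. Then $\rho\delta\le\varepsilon\,\mathrm{cut}(x)$.

The algorithm runs the decoder on all strings of $O(B)$ bits, keeps the outputs that are states, and applies Lemma 1. There are $N^{O(\rho/\varepsilon)}$ strings, and the list does not depend on $x$. This completes the proof of Theorem 2. ∎

The same list can enforce a fixed number of budgets, such as a dollar cost or the memory limits of a few processors. Suppose each placement of a module consumes a nonnegative integer amount of each resource, and the budgets are polynomial in $N$. Index the values in Lemma 1 by the amounts consumed. Since no loop is discarded, the budgets are met without violation, and the guarantee holds against every $x$ that meets them.

## VI. Extension to Hierarchical Networks

Suppose processors are grouped into boards, racks, sites, and so on, and that a link costs more the larger the smallest group containing both its ends. Then $d$ is an *ultrametric*, meaning a metric with $d(p,q)\le\max\{d(p,r),d(r,q)\}$. The ratio $\rho$ may now be exponentially large.

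We combine solutions up the hierarchy, as Kumar and Koller [14] do, but we use Theorem 2 in place of expansion moves. This works because the error in Theorem 2 does not involve running costs.

*Theorem 3:* If $G$ excludes a fixed minor and $d$ is an ultrametric, then an assignment within $1+\varepsilon$ of the optimum can be found in deterministic time $N^{2^{O(1/\varepsilon)}}$.

*Proof:* We obtain the factor $1+8\varepsilon$ for $\varepsilon\le1/9$, which suffices.

Let $x$ be optimal. Instances with optimum $0$ or $\infty$ are recognized directly. Otherwise, by trying polynomially many powers of two, we may assume that we know $\Omega$ with $\mathrm{cost}(x)\le\Omega\le2\,\mathrm{cost}(x)$. Lower to $2\Omega$ every running cost that exceeds it. Put $\eta=\varepsilon\Omega/n$ and $q=\lceil1/\varepsilon\rceil$.

Try each shift $i\in\{0,\dots,q-1\}$, with thresholds $\Delta_j=2^{i+jq}$ for integers $j$. A *cluster* is an equivalence class of the relation $d\le\Delta_j$, for some $j$. The distinct clusters form a tree with fewer than $n$ internal nodes.

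For an internal cluster $Q$, let $\Delta(Q)$ be the least threshold that is at least its diameter. The distance between two processors in different children of $Q$ depends only on those children, and lies between $2^{-q}\Delta(Q)$ and $\Delta(Q)$.

Working upward, we compute for each cluster an assignment $z_Q:V\to Q$. Put

$$\phi_Q(v)=T(v,z_Q(v))+\tfrac12\sum_{uv\in E}c(uv)\,d(z_Q(u),z_Q(v)),$$

so that $\phi_Q(V)=\mathrm{cost}(z_Q)$. A cluster with one processor has only one assignment.

For a cluster $Q$ with children $Q_1,\dots,Q_m$, start with $z_Q=z_{Q_1}$. Form an auxiliary problem on $G$ whose processors are $Q_1,\dots,Q_m$ and $Q$ itself.

- Running $v$ on $Q'$ costs $\phi_{Q'}(v)$.
- A link between two children costs their distance.
- A link between $Q$ and a child costs $\Delta(Q)$.

An auxiliary assignment $w$ yields the assignment $v\mapsto z_{w(v)}(v)$, whose cost is at most the auxiliary cost of $w$.

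After scaling, Theorem 2 applies with $\rho=2^q$. If the assignment it yields improves on $z_Q$ by at least $\eta$, replace $z_Q$ and repeat. All the assignments $z_Q$ cost at most $2\Omega|V|$, so there are $O(n|V|/\varepsilon)$ rounds.

Let $V_Q=x^{-1}(Q)$, and let $f(V_Q)$ be the weight of the edges leaving it. Let $\mathrm{comm}_Q$ be the cost under $x$ of the edges between different sets $V_{Q_l}$.

In the last round, compare with the auxiliary assignment that uses $Q_l$ on $V_{Q_l}$ and $Q$ elsewhere. Canceling the terms outside $V_Q$, we get

$$\phi_Q(V_Q)\le\sum_l\phi_{Q_l}(V_{Q_l})+(1+\varepsilon)\big(\mathrm{comm}_Q+\Delta(Q)f(V_Q)\big)+\eta.$$

Adding over the internal clusters gives

$$\mathrm{cost}(z_P)\le(1+\varepsilon)\Big(\mathrm{cost}(x)+\sum_Q\Delta(Q)f(V_Q)\Big)+\varepsilon\Omega.$$

An edge $uv$ leaves $V_Q$ only if $\Delta(Q)<d(x_u,x_v)$, and it does so for at most two clusters per threshold. Each power of two is a threshold for exactly one shift. The average of $\sum_Q\Delta(Q)f(V_Q)$ over the shifts is therefore at most $4\,\mathrm{comm}(x)/q$.

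For the best shift,

$$\mathrm{cost}(z_P)\le\big((1+\varepsilon)(1+4\varepsilon)+2\varepsilon\big)\,\mathrm{cost}(x)\le(1+8\varepsilon)\,\mathrm{cost}(x)<2\Omega.$$

So $z_P$ uses no running cost that was lowered, and the bound holds for the original costs. ∎

## VII. Summary and Conclusions

For programs that exclude a fixed minor, the *n*-processor assignment problem can be solved to any fixed accuracy in polynomial time, provided the link costs have bounded ratio or form an ultrametric. Two-processor flows keep a central role. They measure how strongly one part of the program ties its boundary modules together, and they determine where that part is cut. The exponents inherit the constants of the Structure Theorem, so the algorithms are not practical as they stand.

Three questions are not settled here.

1) Is there a polynomial-time scheme for arbitrary metric link costs? Lemma 4 has no direct analog, because a new processor may lie on a shortest route between two old ones and add nothing to the cost.

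2) Can the exponent in Theorem 3 be made polynomial in $1/\varepsilon$?

3) Can the list of states be produced by flow computations alone, without first finding the embeddings?
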